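# Learning Distributions Generated by Deep Noisy ReLU Networks with Worst-Case Weights and Arbitrary Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a generative network with $L$ layers of rectified linear units (ReLU), in which Gaussian noise of a known level is added to every normalized pre-activation. Only the $d$ outputs are observed, and each sample is replaced by an arbitrary outlier with probability $1-p$. The weight matrices must be well conditioned, but they need not be random, sparse or incoherent. For every fixed depth, we prove that all layers can be estimated to error $\epsilon$ in operator norm with $d^{\,\mathrm{polylog}(1/\epsilon)}$ samples and time, provided that $1-p\le\exp(-\mathrm{polylog}(1/\epsilon))$. At any fixed accuracy, the algorithm therefore runs in polynomial time and tolerates a constant fraction of outliers. Without outliers, it learns the output distribution in total variation in quasi-polynomial time. The algorithm passes cumulant tensors backwards through the network, in a norm in which no step amplifies the error by a factor that depends on the dimension.

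## 1 Introduction

A deep generative model turns Gaussian noise into data through several nonlinear layers. A basic question is whether these layers can be recovered efficiently from the outputs alone. We answer it for networks that inject noise at every layer. Such networks go back to the rectified Gaussian belief nets of Hinton and Ghahramani (1997). Their hidden layers cannot be reconstructed from a sample, because the noise and the ReLU both destroy information.

Most guarantees concern one layer. Wu et al. (2019) learn $\mathrm{ReLU}(Wz+b)$ from its one- and two-dimensional marginals, and Bhattacharyya et al. (2025) treat more general censoring. Bulusu et al. (2022) allow arbitrary outliers and leave the multi-layer case open. Jalal et al. (2023) learn deep noisy ReLU models in total variation, but need to observe all internal activations.

With hidden activations, earlier algorithms rely on special structure. Arora et al. (2014) learn deep threshold networks with sparse random weights and sparse activations. Allen-Zhu and Li (2021) assume sparse coding and an observed image at each resolution. For two layers, there are results based on nonnegative matrix factorization (Wu et al., 2019) and on moment matching (Li, Dou, 2020). Chen et al. (2022b) learn smoothed polynomial generators. Without assumptions on the weights, one hidden ReLU layer is already hard for statistical query algorithms (Chen et al., 2022a). We know of no earlier subexponential-time algorithm for deep ReLU generators with worst-case well-conditioned weights, even without outliers.

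Several of our tools have precedents. Kothari and Steinhardt (2017) and Liu and Li (2022) iterate the Poincaré inequality to control moment tensors. Ma et al. (2016) decompose tensors by contracting them with a Gaussian vector that happens to correlate with a component. Failures of Stein's identity are used to find non-Gaussian directions by Hyvärinen (1999) and Blanchard et al. (2006). Wu et al. (2026) propagate cumulants forwards through a known random network.

Our contributions are the following.

- *Learning algorithm:* We show how to undo a noisy ReLU (Proposition 2) and an unknown weight matrix (Proposition 3) at the level of cumulants. The neurons of a layer may be strongly dependent and far from Gaussian.
- *Parameter recovery with outliers:* At any fixed depth, we recover every layer to error $\epsilon$ in time $d^{\,\mathrm{polylog}(1/\epsilon)}$. The tolerated fraction of outliers does not depend on $d$ (Theorem 1).
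- *Distribution learning:* From clean outputs, we learn the distribution in total variation in quasi-polynomial time, with no access to internal activations (Corollary 1).

## 2 Deep ReLU Network Learning Problem

Let $z,g_1,\dots,g_L$ be independent standard Gaussian vectors. The network computes
$$h_0=z,\qquad u_\ell=W_\ell h_{\ell-1}+b_\ell+\sigma_\ell g_\ell,\qquad h_\ell=\mathrm{ReLU}(u_\ell),$$
where $W_\ell\in\mathbb R^{n_\ell\times n_{\ell-1}}$. Its output $x=h_L$ has dimension $d=n_L\ge2$ and distribution $\mathcal D$. We observe independent samples from $p\mathcal D+(1-p)\mathcal D_{\rm out}$, where $\mathcal D_{\rm out}$ is arbitrary (Huber, 1964). We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The depth $L$ and a constant $K\ge1$ are known.

**Assumption 1.** *We have $\|W_1\|\le K$. For $\ell\ge2$ and all $v$, we have $|v|/K\le|W_\ell v|\le K|v|$.*

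**Assumption 2.** *Every coordinate of every $u_\ell$ has variance $1$ and mean in $[-K,K]$. The noise levels $\sigma_\ell\ge1/K$ are known.*

Assumption 2 describes batch normalization followed by noise injection. It is met by rescaling the rows of any given matrices, and the means may have either sign. It fixes the scale of each neuron and says that the neuron's signal-to-noise ratio is known. Assumption 1 forces $n_1\le\dots\le n_L$ and allows equal widths. When $\sigma_\ell$ is bounded away from $1$, the assumptions also keep $n_\ell/n_{\ell-1}$ bounded.

Two symmetries remain. The neurons of a hidden layer can be relabeled, and $W_1$ enters only through $W_1W_1^{\mathsf T}$. We estimate the parameters up to these symmetries.

The letters $C$ and $c$ denote large and small positive constants that may change between occurrences. They depend only on $K$ and $L$, or on the parameter $R$ introduced below. Running times count real arithmetic operations.

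## 3 Robust Estimation Algorithm

Let $\kappa(Y^1,\dots,Y^q)$ be the tensor of joint cumulants of $q$ random vectors, and let $\kappa_q(X)=\kappa(X,\dots,X)$. Scalar functions act on vectors coordinatewise.

A *flattening* of a tensor is the matrix obtained by splitting its modes into two nonempty groups. For a tensor $T$ of order at least two, let $\|T\|_\flat$ be the largest operator norm of a flattening. For a vector, let $\|T\|_\flat=\|T\|_\infty$. For an integer $B\ge2$, a *$B$-sketch* of $X$ is a list of symmetric tensors $T_1,\dots,T_B$ with
$$\|T_q-\kappa_q(X)\|_\flat\le e^{-B},\qquad 1\le q\le B .$$

The algorithm is built from three operations.

*Filtering.* Given $T_1,\dots,T_{q-1}$, we let $T_q$ be a robust estimate of the mean of
$$Y(x)=\nabla_\theta^q\exp\Big(\langle\theta,x\rangle-\sum_{j<q}\langle T_j,\theta^{\otimes j}\rangle/j!\Big)\Big|_{\theta=0}.\tag{1}$$
Unlike $x^{\otimes q}$, this tensor has covariance bounded independently of $d$. No other step uses the samples.

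*Undoing the ReLU.* Let $u=m+\sigma g$. There are polynomials $f_k$ for which $f_k(\mathrm{ReLU}(u_i))$ is an almost unbiased estimate of $m_i^k$. The coordinates are independent given $m$, so these polynomials convert the cumulants of $\mathrm{ReLU}(u)$ into those of $m$.

*Undoing the weights.* Let $y$ be a centered, invertible affine image of $h=\mathrm{ReLU}(u)$. Put $\xi=(1,y)$ and $\Sigma=\kappa_2(y)$. Neuron $i$ defines a hyperplane $\langle a_i,\xi\rangle=0$ that carries the constant mass $\mathbb P(h_i=0)$. We generate candidate hyperplanes by random contractions of the cumulants, and test them with
$$H(a)=\mathbb E\big[e^{-\langle a,\xi\rangle^2/(2\tau^2)}\,\xi\xi^{\mathsf T}\big].\tag{2}$$
We then run gradient descent with the gradients $F_k(a)=\mathbb E[\psi_k(\langle a,\xi\rangle)\xi]$, where
$$\psi_k(t)=\sum_{j=1}^k\omega_j\,t\,e^{-t^2/(2\tau_j^2)},\qquad \tau_j=k^{-3}\sin^2\frac{(2j-1)\pi}{4k},\qquad \omega_j=\prod_{l\ne j}\frac{\tau_l}{\tau_l-\tau_j}.\tag{3}$$
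This is Richardson extrapolation to zero bandwidth. It makes the bias exponentially small while the bandwidths are only polynomially small. A last step turns accuracy in each row into accuracy in operator norm.

Below, all expectations are evaluated from sketches, and $S_\ell$ is a positive diagonal matrix. The constants $D,J,\tau,c_1,\gamma,k_0$ and the number $k_1$ are chosen in Section 9.

**Algorithm 1: Deep network estimation**

1. Compute a sketch of $x$ by filtering, and set $S_L=I$.
2. For $\ell=L,\dots,1$:
   - Convert the sketch of $S_\ell h_\ell$ into a sketch of $S_\ell u_\ell$.
   - Read $S_\ell^2$ off the diagonal of the covariance. Divide by $S_\ell$ to obtain a sketch of $u_\ell$ and an estimate of $\mathbb Eh_\ell$.
   - Set the mean to zero and subtract $\sigma_\ell^2I$ from the covariance.
   - If $\ell\ge2$, run Algorithm 2 to estimate $W_\ell S_{\ell-1}^{-1}$ and sketch $S_{\ell-1}h_{\ell-1}$. If $\ell=1$, let $\hat\Sigma_1$ be the positive semidefinite part of the covariance.
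3. Multiply by the estimates of $S_{\ell-1}$ to obtain $\hat W_\ell$. Obtain $\hat b_\ell$ from $b_\ell=\mathbb Eu_\ell-W_\ell\mathbb Eh_{\ell-1}$.

**Algorithm 2: Unmixing one layer**

1. *Project* onto an orthonormal basis $U$ of the leading eigenspace of the covariance. This gives a sketch $(T_q)$ of a vector $y$.
2. *Search.* Repeatedly draw Gaussian vectors $g^1,\dots,g^D$. Let $\mathcal E$ be the span of the top $J$ singular vectors of each matrix $T_{r+2}(g^1,\dots,g^r,\cdot,\cdot)$, $1\le r\le D$. Add a net of the unit sphere of $\mathbb R\oplus T_2^{-1}\mathcal E$ to a list.
3. *Test.* Keep $a$ if its first coordinate is positive and the second smallest eigenvalue of $H(a)$ is at least $c_1/2$. Retain one vector from each cluster.
4. *Descend.* For each retained vector and $k=k_0,\dots,k_1-1$, update $a\leftarrow a-\gamma F_k(a)$. Call the results $(\hat\alpha_i,\hat v_i)$.
5. *Correct.* Find a matrix $\bar V$ of bounded norm with rows close to the $\hat v_i$. With $\bar\zeta=\hat\alpha+\bar Vy$ and $\psi=\psi_{k_1}$, set
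$$\hat V=\bar V-\mathrm{diag}\big(\mathbb E\psi'(\bar\zeta)\big)^{-1}\,\kappa\big(\psi(\bar\zeta),y\big)\,\Sigma^{-1}.\tag{4}$$
6. Output $U\hat V^{-1}$ and a sketch of $\hat\alpha+\hat Vy$.

## 4 Error Bounds for Parameter Estimation

Call a random vector *$R$-regular* if it is an $R$-Lipschitz function of a standard Gaussian vector and each coordinate has mean in $[-R,R]$. Call $u$ *$R$-noisy* if $u=m+g/R$, where $m$ is $R$-regular and $g$ is an independent standard Gaussian vector.

There is one proposition for each operation. In all three, the dimensions are at most $d$, the running time is at most $d^{B^C}$, and the constants depend only on $R$.

**Proposition 1.** *Let $x$ be $R$-regular and let $1-p\le e^{-B^C}$. Filtering computes a $B$-sketch of $x$ from $d^{B^C}$ contaminated samples, with failure probability at most $e^{-Bd}$.*

*Proof.* See Section 7. □

**Proposition 2.** *Let $u$ be $R$-noisy. A $B$-sketch of $u$ can be computed from any $B^C$-sketch of $\mathrm{ReLU}(u)$.*

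*Proof.* See Section 8. □

**Proposition 3.** *Let $u$ be $R$-noisy and $h=\mathrm{ReLU}(u)$. Let $W$ have full column rank and singular values in $[1/R,R]$. Given any $B^C$-sketch of $W(h-\mathbb Eh)$, Algorithm 2 does the following with failure probability at most $e^{-Bd}$. For some ordering of the coordinates of $h$ and some diagonal $S$ with entries in $[c,C]$, it outputs a matrix within $e^{-B}$ of $WS^{-1}$ in operator norm, and a $B$-sketch of $Sh$.*

*Proof.* See Section 9. □

None of these accuracy requirements involves $d$. The three operations can therefore be composed without losing the tolerance to outliers.

**Theorem 1.** *For all $K$ and $L$ there is a constant $C$ with the following property. Let $0<\epsilon\le1/10$ and $\Lambda=(\log(1/\epsilon))^C$. Suppose that Assumptions 1 and 2 hold and that $1-p\le e^{-\Lambda}$. Then Algorithm 1 uses at most $d^{\Lambda}$ samples and time. With probability at least $1-e^{-d}$, it finds $n_1,\dots,n_{L-1}$ and, after a relabeling of the hidden neurons,*
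$$\|\hat\Sigma_1-W_1W_1^{\mathsf T}\|\le\epsilon,\qquad \|\hat W_\ell-W_\ell\|\le\epsilon\quad(\ell\ge2),\qquad |\hat b_\ell-b_\ell|\le\epsilon\sqrt{n_\ell}\quad(\ell\ge1).$$

*Proof.* See Section 10. □

For $\ell\ge 2$, the theorem implies $\|\hat W_\ell-W_\ell\|_F\le K\epsilon\|W_\ell\|_F$, a relative error of the kind used in the single-layer literature. Taking $p=1$ and $\epsilon\to0$ shows that $\mathcal D$ determines the network up to the two symmetries.

When $1-p$ is below a constant, the theorem gives error $\exp(-\log^{1/C}\frac1{1-p})$ in every dimension. Some error is unavoidable, by the usual two-point argument. Let each $W_\ell$ with $\ell\ge2$ be a multiple of the identity. Compare a first layer with independent pre-activations to one in which a single pair has correlation $c(1-p)$. The two output distributions are within $1-p$ in total variation, so suitable outliers make them indistinguishable.

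**Corollary 1.** *Let $\hat{\mathcal D}$ be generated by the estimated network, with $\hat W_1=\hat\Sigma_1^{1/2}$. On the event of Theorem 1, $\mathrm{KL}(\mathcal D\,\|\,\hat{\mathcal D})\le C\epsilon^2d$. Consequently, for $p=1$ and $0<\epsilon_0\le1/10$, we obtain $\mathrm{TV}(\mathcal D,\hat{\mathcal D})\le\epsilon_0$ with $\exp\big((\log(d/\epsilon_0))^C\big)$ samples and time.*

*Proof.* See Section 11. □

## 5 Conclusion

We showed that noisy ReLU generators of any fixed depth can be learned from contaminated outputs, with no probabilistic model of the weights. The exponents grow quickly with $K$ and $L$, so the result is not a practical method. We do not know whether the total variation guarantee can be reached in polynomial time, or whether unknown noise levels that vary between neurons can be handled.

## 6 Toolbox

For a scalar random variable, $\|Z\|_s=(\mathbb E|Z|^s)^{1/s}$. "Regular" means $R'$-regular for some $R'$ that depends only on $R$. Generating functions are read as formal power series. The first four lemmas are known.

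**Lemma 1 (Pisier, 1986).** *If $F$ is a locally Lipschitz function of a standard Gaussian vector and $s\ge2$, then $\|F-\mathbb EF\|_s\le C\sqrt s\,\big\||\nabla F|\big\|_s$.*

In particular, a regular $X$ is sub-Gaussian: $\|\langle v,X-\mathbb EX\rangle\|_s\le C\sqrt s\,|v|$.

**Lemma 2 (Tropp, 2015, Theorem 4.1.1).** *For fixed $d_1\times d_2$ matrices $M_i$ and independent standard Gaussians $g_i$, we have $\mathbb E\|\sum g_iM_i\|\le\sqrt{2v\log(d_1+d_2)}$, where $v=\max\{\|\sum M_iM_i^{\mathsf T}\|,\|\sum M_i^{\mathsf T}M_i\|\}$.*

**Lemma 3 (Diakonikolas et al., 2017).** *Let a distribution on $\mathbb R^D$ have covariance at most $s^2I$, and let each sample be an outlier with probability at most $\eta\le c$. Its mean can be estimated to Euclidean error $Cs\sqrt\eta$, with probability at least $4/5$, using $\mathrm{poly}(D/\eta)$ samples and time.*

The failure probability drops to $e^{-t}$ if we repeat $Ct$ times and choose the estimate with the smallest median distance to the others.

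**Lemma 4 (Leonov, Shiryaev, 1959).** *Split a finite list of random variables with finite moments into $q$ nonempty groups. The joint cumulant of the $q$ group products equals $\sum_\pi\prod_{I\in\pi}\kappa(\text{variables in }I)$. The sum is over the partitions $\pi$ of the list that connect all the groups.*

**Lemma 5 (Rules for the norm).**

*(a) If $T$ has order at least two, applying a matrix $V$ to one mode multiplies $\|T\|_\flat$ by at most $\|V\|$. Also, $\|T(v,\cdot)\|_\flat\le\|T(v,\cdot)\|_F\le|v|\,\|T\|_\flat$.*

*(b) If $T$ has order $q\ge3$ and dimensions at most $d$, and $g$ is standard Gaussian, then $\mathbb E\|T(g,\cdot)\|_\flat\le C^q\sqrt{\log d}\,\|T\|_\flat$.*

*(c) Setting some indices of $T$ equal to each other does not increase $\|T\|_\flat$. If $T$ and $T'$ share at least one index, their entrywise product, with no summation, has norm at most $\|T\|_\flat\|T'\|_\flat$.*

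*Proof.* Part (a) follows from the definition. For (b), apply Lemma 2 to each of the at most $2^q$ flattenings of $T(g,\cdot)$. The two terms in $v$ are the squared norms of the flattenings of $T$ in which the contracted mode joins the columns or the rows.

For (c), every flattening after the identification is a submatrix of a flattening of $T$, and every entry is bounded by $\|T\|_\flat$. Now consider a flattening of the product. If it splits the indices of both factors, it is a submatrix of a Kronecker product of two flattenings. Otherwise we may assume that all indices of $T'$ are row indices. Since the factors share an index, $T$ is then split. Each row of the flattening of $T$ is replaced by several multiples of itself. The multipliers form one entry of $T'$ or one row of a flattening of $T'$, so their squares sum to at most $\|T'\|_\flat^2$. A product with only one index is bounded entrywise. □

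**Lemma 6 (Dimension-free cumulant bound).** *Let $X$ be regular. Let $\varphi_1,\dots,\varphi_q$ be $C^1$ functions whose derivatives grow at most polynomially, and put $Y^j=\varphi_j(X)$. Suppose that $\|\varphi_j(X_i)\|_{2q}$ and $\|\varphi_j'(X_i)\|_{2q}$ are at most $\epsilon_j$ for all $i$. For $I\subseteq[q]$, let $P_I$ be the random tensor whose entry at $(i_j)_{j\in I}$ is the coefficient of $\prod_{j\in I}\theta_j$ in*
$$\exp\Big(\sum_{j\in I}\theta_jY^j_{i_j}\Big)\Big/\,\mathbb E\exp\Big(\sum_{j\in I}\theta_jY^j_{i_j}\Big).$$
*Then $\mathbb EP_I=0$ for $I\ne\emptyset$, and for every tensor $M$,*
$$\|\langle M,P_I\rangle\|_2\le(Cq^2)^{|I|}\|M\|_F\prod_{j\in I}\epsilon_j,\qquad \|\kappa(Y^1,\dots,Y^q)\|_\flat\le(Cq)^{q^2}\prod_{j=1}^q\epsilon_j .$$

*Proof.* By scaling, take all $\epsilon_j=1$. The generating function has expectation $1$, so $\mathbb EP_I=0$. Differentiating it gives
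$$\frac{\partial}{\partial X_i}\langle M,P_I\rangle=\sum_{j\in I}\varphi_j'(X_i)\,\langle M_{j\to i},P_{I\setminus j}\rangle,$$
where $M_{j\to i}$ is the slice of $M$ with mode $j$ fixed to $i$. Put $s=2q/|I|\ge2$ and $s'=2q/(|I|-1)$, with $s'=\infty$ if $|I|=1$. Lemma 1 and the inequalities of Minkowski and Hölder give
$$\|\langle M,P_I\rangle\|_s\le C\sqrt q\sum_{j\in I}\Big(\sum_i\|\langle M_{j\to i},P_{I\setminus j}\rangle\|_{s'}^2\Big)^{1/2}.$$
Since $\sum_i\|M_{j\to i}\|_F^2=\|M\|_F^2$, induction on $|I|$ proves the first bound in $L^s$, and hence in $L^2$.

We prove the second bound, with a constant $C'$, by induction on $q$. The case $q=1$ is immediate. For $\emptyset\ne I\subsetneq[q]$, multiplying the generating functions for $I$ and $I^c$ gives
$$\mathbb E[P_I\otimes P_{I^c}]=\sum_\pi\bigotimes_{J\in\pi}\kappa(Y^j:j\in J),$$
where $\pi$ ranges over the partitions of $[q]$ whose blocks all meet both $I$ and $I^c$. Flatten along $(I,I^c)$. By the first bound, the left side has norm at most $(Cq^2)^q$. The one-block partition gives the cumulant that we want. Every other term is a Kronecker product of flattenings, with $\sum_J|J|^2\le q^2-q$. Our flattening therefore has norm at most $(Cq^2)^q+q^q(C'q)^{q^2-q}$. This is at most $(C'q)^{q^2}$ for large $C'$. □

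Call a real function *$B$-smooth* if $\varphi(t)=\int\hat\varphi(\omega)e^{\mathrm i\omega t}\,d\omega$ with $|\hat\varphi(\omega)|\le e^{B-\omega^2/B}$.

**Lemma 7 (Polynomial approximation).** *For each $B$-smooth $\varphi$ there is a polynomial $Q$, of degree at most $B^C$ and with coefficients bounded by $e^{B^C}$, such that every regular scalar $Z$ satisfies*
$$\|(\varphi-Q)(Z)\|_B+\|(\varphi'-Q')(Z)\|_B\le e^{-B}.$$

*Proof.* Restricting the integral to $|\omega|\le\Omega=CB$ changes $\varphi$ and $\varphi'$ by at most $e^{-B}/4$, uniformly. Next replace $e^{\mathrm i\omega t}$ by its Taylor polynomial of degree $D$. The remainder is at most $|\Omega t|^{D+1}/(D+1)!$, and its derivative is at most $\Omega|\Omega t|^D/D!$. Since $\||Z|^D\|_B\le(C\sqrt{BD})^D$, the resulting error is at most $e^{CB}(C\Omega\sqrt{B/D})^D$. A large multiple of $B^3$ suffices for $D$. □

The functions that we use have explicit Fourier transforms, so $Q$ can be computed by one-dimensional quadrature.

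**Lemma 8 (Evaluation from a sketch).** *Let $X$ be regular, of dimension at most $2d$, and let $q\le B$. Let each $\varphi_j$ be either $B$-smooth or a polynomial of degree at most $B$ with coefficients bounded by $e^B$. From a $B^C$-sketch of $X$, one can compute $\kappa(\varphi_1(X),\dots,\varphi_q(X))$ to error $e^{-B}$ in $\|\cdot\|_\flat$, in time $d^{B^C}$.*

*Proof.* Each $\varphi_j$ satisfies the hypothesis of Lemma 6 with $\epsilon_j=e^{CB^2}$. Replace the smooth functions one at a time by the polynomials of Lemma 7, applied with a large multiple of $B^3$ in place of $B$. By multilinearity and Lemma 6, the cumulant changes by at most $e^{-B}/2$.

Now expand into monomials and use Lemma 4. The result is a combination of at most $e^{B^C}$ terms, with coefficients bounded by $e^{B^C}$. Each term is a product of at most $B^C$ tensors $\kappa_r(X)$, $r\le B^C$, with some indices set equal. The partition is connected, so the factors can be ordered so that each shares an index with an earlier one. Each factor has norm at most $e^{B^C}$ by Lemma 6. Replace the factors one at a time by their sketched values. By Lemma 5(c), the total error is at most $e^{B^C}$ times the error of the sketch. □

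## 7 Proof of Proposition 1

Let $\delta=e^{-B}B^{-B}$. We show by induction that $\|T_q-\kappa_q(x)\|_F\le\delta$ for $q\le B$, using fresh samples for each $q$. This suffices because the Frobenius norm dominates $\|\cdot\|_\flat$.

Put $\Delta_j=\kappa_j(x)-T_j$ for $j<q$, and $\Delta_q=\kappa_q(x)$. Up to degree $q$, the exponential in (1) equals
$$\frac{e^{\langle\theta,x\rangle}}{\mathbb Ee^{\langle\theta,x\rangle}}\exp\Big(\sum_{j\le q}\langle\Delta_j,\theta^{\otimes j}\rangle/j!\Big).$$
The product rule gives $Y=\sum_{I\subseteq[q]}P_I\otimes E_{I^c}$. Here $P_I$ is as in Lemma 6 with every $\varphi_j$ the identity, and $E_J$ is the sum of $\bigotimes_{J'\in\pi}\Delta_{|J'|}$ over all partitions $\pi$ of $J$.

For $J\ne[q]$ we have $\|E_J\|_F\le1$. Lemma 6 then shows that $Y$ has standard deviation at most $(CB^2)^B$ in every unit direction. Moreover, $\mathbb EY=E_{[q]}$ is within $B^B\delta^2\le\delta/2$ of $\kappa_q(x)$. With $\eta=e^{-B^C}$, Lemma 3 estimates $\mathbb EY$ to error $C(CB^2)^B\sqrt\eta\le\delta/2$. Symmetrizing does not increase this error, and repetition gives the stated failure probability. □

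## 8 Proof of Proposition 2

After multiplying by $R$, we may assume that $u=m+g$ with $m$ regular. Let $h=\mathrm{ReLU}(u)$, and let $B_1$ be a large multiple of $B^3$.

**Step 1: almost unbiased estimates of powers.** For $1\le k\le B$, we construct a polynomial $f_k$, of degree at most $B^C$ and with coefficients bounded by $e^{B^C}$. The function $\Phi_k(t)=\mathbb Ef_k(\mathrm{ReLU}(t+g_i))$ will satisfy
$$\|\Phi_k(m_i)-m_i^k\|_{B_1}+\|\Phi_k'(m_i)-km_i^{k-1}\|_{B_1}\le Ce^{-B_1}\quad\text{for all }i.\tag{5}$$

Let $J=B_1^C$, $v=1+J^{-2}$ and $w=(t-1)^2/(2v)$. Define
$$G(t)=t^k\chi(w),\qquad \chi(w)=e^{-w}\sum_{j=0}^J w^j/j! .$$
Both $1-\chi$ and $|\chi'|=e^{-w}w^J/J!$ lie in $[0,1]$, and both are at most $e^{-J}$ when $w\le J/10$. Hence
$$|G(t)-t^k|+|G'(t)-kt^{k-1}|\le Ck(1+|t|)^{k+1}\big(e^{-J}+\mathbb 1(w>J/10)\big).$$
At $t=m_i$, the event $w>J/10$ has probability at most $Ce^{-cJ}$. By Cauchy–Schwarz, the right side has $L^{B_1}$ norm at most $(CB_1)^{CB}e^{-cJ/B_1}\le e^{-B_1}$.

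Let $\phi_v$ be the density of $\mathcal N(0,v)$. Expanding in Hermite polynomials gives $G(t)=\sum_{j\le3J}\beta_j\phi_v^{(j)}(t-1)$ with $|\beta_j|\le J^{CJ}$. Set
$$f(t)=\sum_{j\le3J}\beta_j\,\phi_{J^{-2}}^{(j)}(t-1).$$
Then $\mathbb Ef(t+g_i)=G(t)$, and $f$ is $J^C$-smooth. For $t\le0$, both $|f(t)|$ and $|f'(t)|$ are at most $J^{CJ}e^{-J^2/4}\le e^{-J}$. So $\mathbb Ef(\mathrm{ReLU}(t+g_i))$ and its derivative are within $2e^{-J}$ of $G$ and $G'$.

Finally, let $f_k$ be the polynomial that Lemma 7 gives for $f$. Applying that lemma to $Z=h_i$, and then Jensen's inequality conditionally on $m_i$, proves (5).

**Step 2: conversion of cumulants.** Put $f_0=\Phi_0=1$. Define polynomials $Q_k$ and functions $\Psi_k$ by the following identities modulo $\theta^{B+1}$:
$$\sum_{k=0}^Bf_k\frac{\theta^k}{k!}=\exp\Big(\sum_{k=1}^BQ_k\frac{\theta^k}{k!}\Big),\qquad \sum_{k=0}^B\Phi_k\frac{\theta^k}{k!}=\exp\Big(\sum_{k=1}^B\Psi_k\frac{\theta^k}{k!}\Big).$$
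The $h_i$ are independent given $m$. Therefore, up to degree $B$,
$$\mathbb E\exp\Big(\sum_{i,k}Q_k(h_i)\frac{\theta_i^k}{k!}\Big)=\mathbb E\exp\Big(\sum_{i,k}\Psi_k(m_i)\frac{\theta_i^k}{k!}\Big).$$
Take logarithms and differentiate $q\le B$ times at zero. This gives
$$\sum_\pi\mathrm{Diag}_\pi\,\kappa\big(Q_{|I|}(h):I\in\pi\big)=\sum_\pi\mathrm{Diag}_\pi\,\kappa\big(\Psi_{|I|}(m):I\in\pi\big).\tag{6}$$
Here $\pi$ ranges over the partitions of $[q]$, and $\mathrm{Diag}_\pi$ places a tensor of order $|\pi|$ on the index tuples that are constant on each block. This operation is a product with identity tensors, which have norm $1$. By Lemma 5(c), it does not increase $\|\cdot\|_\flat$.

The function $\Psi_k$ is a polynomial in $\Phi_1,\dots,\Phi_k$, of degree at most $k$ and with coefficients of total size at most $k^{2k}$. Substituting $t^j$ for each $\Phi_j$ turns it into $t\,\mathbb 1(k=1)$. By (5) and Hölder's inequality, $\Psi_k(t)-t\,\mathbb 1(k=1)$ and its derivative have $L^{2B}$ norm at most $e^{CB^3-B_1}$ at $t=m_i$. This constant $C$ does not depend on $B_1$.

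Expand the right side of (6) multilinearly. One term is $\kappa_q(m)$. Each of the other terms, of which there are at most $(2q)^q$, contains one of these small functions. By Lemma 6 and the choice of $B_1$, their sum has norm at most $e^{-B}/2$.

By Lemma 8, the left side of (6) can be computed to error $e^{-B}/2$ from a $B^C$-sketch of $h$. We thus have a $B$-sketch of $m$. Adding $I$ to its covariance gives a $B$-sketch of $u$. □

## 9 Proof of Proposition 3

We analyze the descent before the test and the search, because it determines how accurate they must be. Write $u=m+g/R$.

Every expectation that the algorithm needs is assembled from cumulants of coordinatewise functions of a vector $(\alpha+Vy,y)$, where $\alpha$ and $V$ are known and $\|\alpha\|_\infty,\|V\|\le C$. By Lemmas 5(a) and 8, such quantities can be computed to any accuracy $e^{-B^{C}}$ once the exponent in the input sketch is large enough.

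**Step 1: geometry of a layer.** Given $m$, the $h_i$ are independent. For a large $C$ and all $i,j$, the event $|m_i|,|m_j|\le C$ has probability at least $1/2$. Hence
$$\mathbb E\big[\mathbb P(h_i=0\mid m)\,\mathrm{Var}(h_j\mid m)\big]\ge c,\qquad \mathbb P(h_i=0)\ge c,\qquad \mathbb Eh_i\ge c.\tag{7}$$
The law of total covariance and Lemma 1 give $cI\preceq\kappa_2(h)\preceq CI$.

The nonzero eigenvalues of $W\kappa_2(h)W^{\mathsf T}$ therefore lie in $[c,C]$, and the sketch reveals their number $n$. Let $U$ hold the top $n$ eigenvectors of the sketched covariance. Then $\|(I-UU^{\mathsf T})W\kappa_2(h)W^{\mathsf T}\|$ is at most twice the sketch error. So $\|W-UU^{\mathsf T}W\|$ is at most $C$ times that error, and $A=U^{\mathsf T}W$ has singular values in $[c,C]$.

Put $y=A(h-\mathbb Eh)$ and $\xi=(1,y)$. For all $a$, the $L^2$ and $L^4$ norms of $\langle a,\xi\rangle$ lie between $c|a|$ and $C|a|$. Let $a_i=(\alpha_i,v_i)$ be the unit vector with $\langle a_i,\xi\rangle=\nu_ih_i$ and $\nu_i>0$. Then $\nu_i\in[c,C]$ and $\alpha_i=\nu_i\mathbb Eh_i\ge c$. The $v_i$ are the rows of $\mathrm{diag}(\nu)A^{-1}$, so distinct $a_i$ are at distance at least $c_0$, a positive constant.

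Let $\Gamma_i=\mathbb E[\mathbb 1(h_i=0)\xi\xi^{\mathsf T}]$. We claim that
$$\Gamma_ia_i=0,\qquad\|\Gamma_i\|\le C,\qquad a^{\mathsf T}\Gamma_ia\ge c_1|a|^2\quad\text{for }a\perp a_i.\tag{8}$$
Only the last claim needs proof. Adding a multiple of $a_i$ to $a$ preserves $a^{\mathsf T}\Gamma_ia$ and does not decrease $|a|$. So we may assume that $\langle a,\xi\rangle=\alpha+\langle\beta,h-\mathbb Eh\rangle$ with $\beta_i=0$. Conditioning on $m$ and using (7) gives $a^{\mathsf T}\Gamma_ia\ge c|\beta|^2$. The triangle inequality gives $(a^{\mathsf T}\Gamma_ia)^{1/2}\ge c|\alpha|-C|\beta|$. Together these prove (8).

**Step 2: the functions $\psi_k$.** The $\tau_j$ in (3) are the Chebyshev nodes of $[0,k^{-3}]$, so $\tau_j\ge k^{-5}/4$. The $\omega_j$ are the Lagrange weights at $0$. Thus $\sum_j\omega_jQ(\tau_j)=Q(0)$ whenever $\deg Q<k$. The bound on the Lebesgue constant of these nodes (Rivlin, 1974) gives $\sum_j|\omega_j|\le1+\frac2\pi\log k\le k$. It follows that $\psi_k$ and $\psi_k'$ are $k^C$-smooth for $k\geq 2$, and that
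$$\psi_k(0)=0,\qquad\psi_k'(0)=1,\qquad\sup|\psi_k''|\le Ck^6,\qquad\int\psi_k'(t)^2\,dt\le C/k .$$

Let $S=\mathrm{diag}(s_i)$ with $s_i\in[\nu_i/2,2\nu_i]$. We claim that for all $k$ above a constant,
$$|\mathbb E\psi_k(s_ih_i)|\le2^{-k},\qquad\|\kappa(\psi_k(Sh),y)\|\le C2^{-k},\tag{9}$$
$$\big\|\mathbb E[\psi_k'(s_ih_i)\xi\xi^{\mathsf T}]-\Gamma_i\big\|\le Ck^{-1/2},\qquad\mathbb E\psi_k'(s_ih_i)\ge c.\tag{10}$$
The variable $h_i$ has a bounded density on $(0,\infty)$, so $\|\psi_k'(s_ih_i)\mathbb 1(h_i>0)\|_2\le Ck^{-1/2}$. Cauchy–Schwarz and (7) then give (10).

For (9), let $\rho$ be the Gaussian density of $s_iu_i$ given $m$. Consider three quantities: $\mathbb E[\psi_k(s_ih_i)\mid m]$, its derivative in $m_i$, and $\mathbb E[\psi_k(s_ih_i)h_i\mid m]$. Up to bounded factors, they equal $\int_0^\infty\psi_kf$ with $f(t)$ equal to $\rho(t)$, $\rho'(t)$ and $t\rho(t)$, respectively. We have
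$$\int_0^\infty\psi_kf=\sum_j\omega_j\,\mathcal I(\tau_j),\qquad\mathcal I(t)=t^2\int_0^\infty re^{-r^2/2}f(tr)\,dr .$$
For complex $t$, we have $|f(t)|\le Ce^{C|t|^2}$, uniformly in $m_i$. So $\mathcal I$ is holomorphic and bounded by $C$ on a disc $|t|\le c$, and $\mathcal I(0)=0$. Its Taylor polynomial of degree $k-1$ contributes zero to the sum, and the remainder contributes at most $Ck(Ck^{-3})^k$. All three quantities are therefore at most $2^{-k}$ in absolute value.

Now apply the law of total covariance to $\kappa(\psi_k(Sh),h)$. The expected conditional covariance is diagonal, with entries bounded by $C2^{-k}$. The two conditional means are $2^{-k}$-Lipschitz and $1$-Lipschitz functions of $m$, so their cross-covariance has norm at most $C2^{-k}$ by Lemma 1. This proves (9).

**Step 3: the descent.** Write an iterate as $a=sa_i+\Delta$, with $\Delta\perp a_i$ and $s\in[1/2,2]$. Compute $F_k(a)$ to error $2^{-k}$. By Taylor's formula at $sa_i$, together with (9) and (10), the computed vector is
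$$\Gamma_i\Delta+O\big(2^{-k}+k^{-1/2}|\Delta|+k^6|\Delta|^2\big).$$
By (8), there are constants $\gamma>0$ and $\theta\in(0,1/4]$ with $|\Delta-\gamma\Gamma_i\Delta|\le(1-2\theta)|\Delta|$. Moreover, $\Gamma_i\Delta\perp a_i$.

Choose the constant $k_0$ so large that $\delta_0:=(1-\theta)^{k_0}\le\min\{1/4,c_0/10\}$ and the following holds. Whenever $k\ge k_0$ and $|\Delta|\le(1-\theta)^k$, the error term above, multiplied by $\gamma$, is at most $\theta(1-\theta)^k$.

Suppose that the descent starts within $\delta_0$ of $a_i$. By induction, $|\Delta|\le(1-\theta)^k$ at step $k$. The coefficient $s$ changes by at most $\sum_{k\ge k_0}\theta(1-\theta)^k=\delta_0$ in total, so it remains in $[1/2,2]$.

**Step 4: the test.** Compute $H(a)$ in (2) to error $c_1/4$. We first show that every accepted unit vector $a$ is close to some $a_j$. Put
$$\zeta=\langle a,\xi\rangle=\alpha+\langle\beta,h-\mathbb Eh\rangle,\qquad w=e^{-\zeta^2/(2\tau^2)} .$$
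The constants in this argument do not depend on $\tau$, which is taken small.

The second smallest eigenvalue of $H(a)$ is at least $c_1/4$. Since $\|H(a)\|\le C(\mathbb Ew)^{1/2}$, we get $\mathbb Ew\ge c_2$ for a constant $c_2>0$. This forces $|\beta|\ge c$. Otherwise $|\alpha|\ge1/2$, and Chebyshev's inequality gives $\mathbb Ew\le C|\beta|^2+e^{-1/(32\tau^2)}<c_2$.

By Markov's inequality, with probability at least $1-c_2/2$, the coordinates with $|m_j|\le C$ carry at least half of $|\beta|^2$. On this event, $\mathrm{Var}(\zeta\mid m)\ge c$. Given $m$, the summands $\beta_jh_j$ are independent, and their third absolute central moments sum to at most $C\|\beta\|_\infty$. The Berry–Esseen theorem then gives $\mathbb E[w\mid m]\le C(\tau+\|\beta\|_\infty)$ on this event. Hence some $j$ has $|\beta_j|\ge c$.

Given $m$ and the other neurons, $h_j$ has a bounded density on $(0,\infty)$. So $\mathbb E[w\,\mathbb 1(h_j>0)]\le C\tau$, and Cauchy–Schwarz gives $a_j^{\mathsf T}H(a)a_j\le C\sqrt\tau$. Also, $a^{\mathsf T}H(a)a=\mathbb E[w\zeta^2]\le\tau^2$. By the eigenvalue bound, both $a$ and $a_j$ are within $C\tau^{1/4}$ of the bottom eigenvector of $H(a)$, up to sign. Since $\alpha>0$ and $\alpha_j\ge c$, we conclude that $|a-a_j|\le C\tau^{1/4}$. Fix $\tau$ so that this is at most $\delta_0$.

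Conversely, $H(a_i)\succeq\Gamma_i$ and $\|H(a)-H(a_i)\|\le C|a-a_i|/\tau$. By (8), there is a constant $\delta_1>0$ such that every unit vector within $\delta_1$ of some $a_i$ is accepted. If the list contains such a vector for every $i$, the accepted vectors form exactly $n$ well-separated clusters. Any member of a cluster is a valid start for Step 3.

**Step 5: the search.** Fix $i$, and write $v=v_i$ and $\zeta=\nu_ih_i=\alpha_i+\langle v,y\rangle$. Let $k$ be a large constant. By (9), (10) and Lemma 7, there is a polynomial $Q$ with
$$|\mathbb E[Q(\zeta)y]|\le C2^{-k},\qquad\mathbb EQ'(\zeta)\ge c .$$
Here $C$ and $c$ do not depend on $k$. The degree $D$ of $Q$ and the constants $C'$ below may depend on $k$.

Comparing coefficients in $\mathbb E[ye^{t\zeta}]=\mathbb E[e^{t\zeta}]\sum_{r\ge1}t^r\kappa_{r+1}(y)(v^{\otimes r},\cdot)/r!$ gives
$$\mathbb E[Q(\zeta)y]=\mathbb E[Q'(\zeta)]\,\Sigma v+\sum_{r=1}^{D}\frac{\mathbb EQ^{(r+1)}(\zeta)}{(r+1)!}\,M_rv,\qquad M_r=\kappa_{r+2}(y)(v^{\otimes r},\cdot,\cdot).$$
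Consequently, for some scalars $|t_r|\le C'$,
$$\Big|v-\Sigma^{-1}\sum_{r=1}^Dt_rM_rv\Big|\le C2^{-k}.\tag{11}$$
Fix $k$ so that the right side is at most $\delta_1/8$. By Lemmas 5(a) and 6, $\|M_r\|_F\le C'$.

We next approximate the matrices $M_r$ without knowing $v$. Let $\eta>0$ be a small constant, let $\lambda\ge\sqrt{\log d}$, and put
$$\hat M_r=\lambda^{-r}\,T_{r+2}(g^1,\dots,g^r,\cdot,\cdot).$$
The factor $\lambda^{-r}$ does not affect the singular vectors that the algorithm uses.

Suppose first that the $g^j$ are drawn independently from $\mathcal N(\lambda v,I)$. Expand multilinearly, and apply Lemma 5(a) to each factor $v$ and Lemma 5(b) to each Gaussian factor. This gives
$$\mathbb E\|\hat M_r-M_r\|\le C'\sqrt{\log d}/\lambda+\|T_{r+2}-\kappa_{r+2}(y)\|_\flat .$$
Take $\lambda$ to be a large constant multiple of $\sqrt{\log d}$. Then the event that $\|\hat M_r-M_r\|\le\eta$ for all $r\le D$ has probability at least $1/2$.

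The algorithm draws standard Gaussians instead. The likelihood ratio of the shifted law has second moment $e^{D\lambda^2|v|^2}\le e^{D\lambda^2}$. By Cauchy–Schwarz, the same event has probability at least $e^{-D\lambda^2}/4\ge d^{-C}$ in each round of the search.

Let $J=\lceil(C'/\eta)^2\rceil$. At most $J$ singular values of $M_r$ exceed $\eta$. So on this event, at most $J$ singular values of $\hat M_r$ exceed $2\eta$, and $M_rv$ is within $3\eta$ of $\mathcal E$. For small $\eta$, (11) shows that $a_i$ is within $\delta_1/4$ of $\mathbb R\oplus T_2^{-1}\mathcal E$. This space has dimension at most $DJ+1$. A $\delta_1/2$-net of its unit sphere thus has constant size and contains a vector within $\delta_1$ of $a_i$.

After $Bd^{C}$ rounds, the list contains such a vector for every $i$, except with probability $e^{-Bd}$.

**Step 6: from rows to operator norm.** Write $k=k_1$, $\psi=\psi_k$ and $\delta=(1-\theta)^{k}$. By Step 3, there is a diagonal $S$ as in Step 2 with the following property. If we write $Sh=\alpha^*+V^*y$, so that $V^*=SA^{-1}$, then each $(\hat\alpha_i,\hat v_i)$ is within $\delta$ of $(\alpha_i^*,v_i^*)$.

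Let $C$ bound $\|V^*\|$. The matrices of norm at most $C+1$ whose rows are within $2\delta$ of the $\hat v_i$ form a convex set. It contains a Frobenius ball of radius $\delta$ around $V^*$, so the ellipsoid method finds a member $\bar V$. Then $\Delta=\bar V-V^*$ has bounded operator norm, and its rows satisfy $|\Delta_i|\le3\delta$. The vector $\bar\zeta=\hat\alpha+\bar Vy$ is regular.

Define $w=\int_0^1\psi'\big((1-t)Sh+t\bar\zeta\big)\,dt$, so that
$$\psi(\bar\zeta_i)-\psi(s_ih_i)=w_i\big(\hat\alpha_i-\alpha_i^*+\langle\Delta_i,y\rangle\big).$$
Since $y$ is centered, row $i$ of $\kappa(\psi(\bar\zeta)-\psi(Sh),y)$ equals
$$(\mathbb Ew_i)\,\Delta_i^{\mathsf T}\Sigma+(\hat\alpha_i-\alpha_i^*)\,\kappa(w_i,y)+\kappa\big(w_i,\langle\Delta_i,y\rangle,y\big).\tag{12}$$
The vector $w$ is a $Ck^6$-Lipschitz function of the underlying Gaussian. Lemma 6, applied to $(k^{-6}(w-\mathbb Ew),y)$, bounds both $\|\kappa(w,y)\|$ and $\|\kappa(w,y,y)\|_\flat$ by $Ck^6$. So the second terms in (12) form a matrix of norm at most $Ck^6\delta$. The same holds for the third terms, because for every unit vector $e$, Lemma 5(a) gives
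$$\sum_i\kappa\big(w_i,\langle\Delta_i,y\rangle,\langle e,y\rangle\big)^2\le9\delta^2\,\big\|\kappa(w,y,\langle e,y\rangle)\big\|_F^2\le Ck^{12}\delta^2 .$$

The numbers $\mathbb Ew_i$, $\mathbb E\psi'(\bar\zeta_i)$ and $\mathbb E\psi'(s_ih_i)$ differ by at most $Ck^6\delta$, and the last is at least $c$ by (10). Using (9) and $\|\Delta\|\le C$, we obtain
$$\big\|\kappa(\psi(\bar\zeta),y)-\mathrm{diag}\big(\mathbb E\psi'(\bar\zeta)\big)\,\Delta\,\Sigma\big\|\le Ck^6\delta .$$
If the quantities in (4) are computed to error $\delta$, it follows that $\|\hat V-V^*\|\le Ck^6\delta$.

The output $U\hat V^{-1}$ is therefore within $Ck^6\delta$ of $UAS^{-1}=UU^{\mathsf T}WS^{-1}$, which is close to $WS^{-1}$ by Step 1. The vector $\hat\alpha$ is within $\delta$ of $\mathbb E[Sh]$ in every coordinate. For $2\le q\le B$, Lemmas 5(a) and 6 give
$$\|\hat V^{\otimes q}T_q-\kappa_q(Sh)\|_\flat\le(CB)^{B^2}k^6\delta+C^B\|T_q-\kappa_q(y)\|_\flat .$$
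Taking $k_1=B^C$, and then a large enough exponent for the input sketch, makes all these errors at most $e^{-B}$. □

## 10 Proof of Theorem 1

Assumption 2 gives $\sigma_\ell\le1$. So each $u_\ell$, $h_\ell$ and $W_\ell h_{\ell-1}+b_\ell$ is a $C$-Lipschitz function of $(z,g_1,\dots,g_L)$ with bounded coordinate means. Any noise above a level $1/R$ can be moved into $m$. Hence $u_\ell$ is $R$-noisy for some $R=R(K,L)$. For a larger $R$, the same holds for $Su_\ell$, whenever $S$ is diagonal with entries in the range given by Proposition 3. Note that $\mathrm{ReLU}(Su_\ell)=Sh_\ell$.

Consider one round of Algorithm 1. Each of the following steps achieves accuracy $e^{-B}$, for orders up to $B$, from a $B^C$-sketch.

- Proposition 2 turns a sketch of $S_\ell h_\ell$ into a sketch of $S_\ell u_\ell$.
- By Assumption 2, the diagonal of $\kappa_2(S_\ell u_\ell)$ is $S_\ell^2$. By Lemmas 5(a) and 6, dividing by the estimate of $S_\ell$ gives a sketch of $u_\ell$. It also gives every coordinate of $\mathbb Eh_\ell$.
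- Independent centered Gaussian noise changes only the second cumulant. Centering and subtracting $\sigma_\ell^2I$ therefore gives a sketch of $W_\ell(h_{\ell-1}-\mathbb Eh_{\ell-1})$.
- For $\ell\ge2$, Proposition 3 estimates $W_\ell S_{\ell-1}^{-1}$ and sketches $S_{\ell-1}h_{\ell-1}$, after a relabeling of layer $\ell-1$. For $\ell=1$, the sketched covariance estimates $W_1W_1^{\mathsf T}$, and taking its positive semidefinite part at most doubles the error.

Let $B=\lceil C\log(1/\epsilon)\rceil$. Composing the $L$ rounds shows that a $B^{C^L}$-sketch of $x$ yields all these estimates to error $e^{-B}$. Multiplying by the estimated scales gives $\|\hat W_\ell-W_\ell\|\le Ce^{-B}$.

For the biases, $b_1=\mathbb Eu_1$. For $\ell\ge2$, we have $b_\ell=\mathbb Eu_\ell-W_\ell\mathbb Eh_{\ell-1}$ and $|\mathbb Eh_{\ell-1}|\le C\sqrt{n_{\ell-1}}\le C\sqrt{n_\ell}$. Thus $|\hat b_\ell-b_\ell|\le Ce^{-B}\sqrt{n_\ell}$. The choice of $B$ makes $Ce^{-B}\le\epsilon$.

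Proposition 1 supplies the required sketch of $x$ if $1-p\le e^{-\Lambda}$, where $\Lambda=(\log(1/\epsilon))^{C}$ for a large $C=C(K,L)$. The total number of samples and the total time are at most $d^\Lambda$. The failure probability is at most $Le^{-Bd}\le e^{-d}$. □

## 11 Proof of Corollary 1

Compare the joint laws of $(u_1,\dots,u_L)$ under the true and the estimated network. The two first layers are Gaussian, with covariance eigenvalues in $[K^{-2},C]$. Their divergence is at most
$$C\big(\|\hat\Sigma_1-W_1W_1^{\mathsf T}\|_F^2+|\hat b_1-b_1|^2\big)\le C\epsilon^2d .$$
By the chain rule, each layer $\ell\ge2$ adds
$$\frac{1}{2\sigma_\ell^2}\,\mathbb E\big|(\hat W_\ell-W_\ell)h_{\ell-1}+\hat b_\ell-b_\ell\big|^2\le C\epsilon^2d .$$
The data processing inequality gives the bound on $\mathrm{KL}(\mathcal D\,\|\,\hat{\mathcal D})$. For the last claim, apply Theorem 1 with $\epsilon=c\,\epsilon_0/\sqrt d$ and use Pinsker's inequality. □
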